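# A Short Regret Proof for Tree Search-Based Evolutionary Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Protein screens move through sequence space a few mutations at a time. Qiu et al. (2024) model such a screen as local search on a rarely refreshed Gaussian process sample, and bound its Bayesian regret using proximal iterations, discretization and self-normalized concentration. We prove their theorem without these tools. A geometric series controls the search, and one matrix inequality with one Gaussian second moment controls the learning. The remaining term is one that the original proof sets to zero. It does vanish under the stated hypotheses, but for a reason that also makes the literal theorem immediate: those hypotheses force the fitness to be zero on the search region. Our two estimates do not use this degeneracy. Without it, we show that the remaining term can grow linearly, and that a small change to the sampling step restores the full bound.

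## 1 Introduction

Measuring a protein variant is expensive, and variants far from the wild type are often unusable. A screening method therefore has to learn the fitness landscape while taking short steps. Qiu et al. [11] propose tree search guided by a bandit model for this purpose. Their main theorem states that the method needs $O(\gamma_T)$ model updates, where $\gamma_T$ is the maximum information gain. It bounds the regret by the usual Gaussian process (GP) bandit rate plus a cost for searching locally.

Their proof compares each search step with a proximal step. It then discretizes the domain, imports a confidence bound and a variance-sum lemma from Chowdhury and Gopalan [5], and takes a union bound over the grid.

**Our approach.** We study one *phase* at a time, a phase being the run of rounds that share a sampled model.

1. The search does at least as well as a step straight toward the model's maximizer. By concavity, its optimality gap shrinks geometrically.
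2. Until the last round of a phase, the posterior precision at most doubles. Hence one quadratic form, whose expectation is explicit, bounds the sum of the squared prediction errors.

**Results.** We prove the theorem of [11] under its own hypotheses (Theorem 3.6). The argument gives a more general inequality with explicit constants, and its search cost is linear in the tree depth instead of quadratic (Theorem 3.8). This inequality isolates a sampling term $S_T$. The hypotheses of [11] give $S_T=0$ because they are degenerate. Proposition 3.9 shows that the theorem becomes false under two natural relaxations that remove the degeneracy. Corollary 3.10 recovers its bound for nondegenerate priors with a modified sampler.

## 2 Related Work

**Local search.** The closest work is [11], and we know of no other proof of its theorem. We keep its division into phases and into regression and optimization errors. Our contraction step is the standard analysis of a ball optimization oracle; see Carmon et al. [4, Appendix A]. Richtárik and Li [12] give sharper rates for the exact oracle.

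**Bandit learning.** Determinant doubling, and the matrix comparison that goes with it, are taken from Abbasi-Yadkori et al. [1]. Russo and Van Roy [13] base their Bayesian analysis on the fact that a fresh posterior sample has the same conditional law as the truth. Zhu et al. [14], building on Kalkanlı and Özgür [7], combine Cauchy–Schwarz with the chi-squared law of the sampling error. They also use a tail bound and an elliptical potential lemma, both of which we avoid by working phase by phase.

Osband and Van Roy [10] observed that the posterior sampling identity can fail when the length of an episode depends on the sample. Proposition 3.9 turns their observation into a linear regret example for the present algorithm. Obtaining optimism from several samples is an idea of Asmuth et al. [3] and Agrawal and Jia [2].

**Gaussian sample paths.** A GP path lies in the reproducing kernel Hilbert space (RKHS) of its own kernel only when that space is finite-dimensional [6, 8, 9]. We prove the elementary quantitative form that we need.

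## 3 Method

### 3.1 Problem Formulation

Let $\bar{\mathcal X}$ be the set of sequences within Hamming distance $N$ of the wild type $x^{wt}$. Let $\phi$ be an $L_\phi$-Lipschitz embedding into $\mathbb R^d$. Then $\phi(\bar{\mathcal X})$ lies in the closed ball $\mathcal D$ of radius $R=L_\phi N$ about $\phi(x^{wt})$. The fitness of $x$ is $f^\star(\phi(x))$.

As in [11, Appendix H], we work in the embedding space, with a starting point $z_0\in\mathcal D$ and queries $z_1,\dots,z_T\in\mathcal D$.

**Definition 3.1.** The Bayesian regret is
$$\operatorname{BayesRGT}(T)=\mathbb E\sum_{t=1}^T\Big(\max_{x\in\bar{\mathcal X}}f^\star(\phi(x))-f^\star(z_t)\Big).$$

Write $M(g)=\max_{\mathcal D}g$, $\|g\|_\infty=\max_{\mathcal D}|g|$ and $\|u\|_A^2=u^\top Au$. Let $k$ be the prior kernel and $\lambda$ the noise variance. The RKHS norm $\|\cdot\|_k$ is infinite outside the RKHS. The maximum information gain $\gamma_T$ is the supremum of $\frac12\ln\det(I+\lambda^{-1}K)$ over Gram matrices $K$ of $T$ points, with repetitions allowed.

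### 3.2 Meta Algorithm

Let $K_t$ be the Gram matrix of $z_1,\dots,z_t$. Fix $c\in[1,1+1/T]$ and put
$$\Delta_t=c^{\,t-1}\det(I+\lambda^{-1}K_{t-1}),\qquad \Delta_1=1.$$

**Algorithm 1** (from [11]). For $t=1,\dots,T$:

1. If $t=1$, or if $\Delta_t$ exceeds twice its value at the last update, draw $f_t$ from the posterior of $f^\star$. Otherwise keep $f_t=f_{t-1}$.
2. Obtain $z_t$ by tree search on $f_t$.
3. Observe a noisy value of $f^\star(z_t)$.

The determinant printed in [11] corresponds to $c=\lambda$, and the proof there sets $\lambda=1+1/T$. Our range of $c$ covers this case, and it also covers the normalized determinant ($c=1$) at every noise level.

The search has access to $f^\star$ only through past observations. Beyond that we use only the following condition, so it does not matter whether the search scores candidates on a grid.

**Condition 3.2.** There is $r>0$ such that, for all $t$, we have $f_t(z_t)\ge f_t(z)$ whenever $z\in\mathcal D$ and $\|z-z_{t-1}\|\le r$.

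### 3.3 Regret Theory under GP Fitness

The next three assumptions and the theorem are those of [11], with the same numbers.

**Assumption 3.3.** $f^\star\sim\mathcal{GP}(0,k)$.

**Assumption 3.4.** The observation at round $t$ is $f^\star(z_t)+\epsilon_t$, with independent noise $\epsilon_t\sim\mathcal N(0,\lambda)$ and $\lambda>1$.

**Assumption 3.5.** Every $f_t$ satisfies $\|f_t\|_\infty\le B$, is concave and Lipschitz on $\mathcal D$, and has a maximizer in the interior of $\mathcal D$.

Here $B$ is a constant, and hypotheses on random functions hold almost surely.

**Theorem 3.6.** *Under Assumptions 3.3–3.5 and Condition 3.2, Algorithm 1 makes $O(\gamma_T)$ updates, more precisely at most $3(1+\gamma_T)$ including the initial draw, and*
$$\operatorname{BayesRGT}(T)=O\left(\beta_T\sqrt{\lambda T\gamma_T}+B\gamma_T\Big(1+\frac{4L_\phi^2N^2}{r^2}\Big)\right),\tag{1}$$
*where $\beta_T=\mathbb E\|f^\star\|_k+\sqrt{d\ln T}+\sqrt{\gamma_{T-1}}$.*

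Since $f_1$ has the law of $f^\star$, Assumptions 3.3 and 3.5 imply the following weaker assumption with $\mu=0$.

**Assumption 3.7.** $f^\star\sim\mathcal{GP}(\mu,k)$ for a known mean $\mu$. It is concave and continuous on $\mathcal D$, and $\mathbb E\|f^\star\|_\infty\le B$.

This has nondegenerate instances, such as $f^\star(z)=\langle\theta^\star,z\rangle-\|z\|^2$ with Gaussian $\theta^\star$. Define
$$\Gamma=3(1+\gamma_T),\qquad \rho=\max\{1,2R/r\},\qquad \beta=\mathbb E\|f^\star-\mu\|_k,$$
$$S_T=\mathbb E\sum_{t=1}^T\big(M(f^\star)-M(f_t)\big).$$

**Theorem 3.8.** *Under Assumptions 3.4 and 3.7 and Condition 3.2, Algorithm 1 makes at most $\Gamma$ updates, and*
$$\operatorname{BayesRGT}(T)\le S_T+\beta\sqrt{\pi\lambda T\Gamma}+4B\Gamma\rho.\tag{2}$$

Appendix A proves both theorems.

**Rate of regret.** The last two terms of (2) replace the regression and optimization lemmas of [11]. The summands $\sqrt{d\ln T}$ and $\sqrt{\gamma_{T-1}}$ disappear from $\beta_T$, and $1+4R^2/r^2$ improves to $\rho$.

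**The sampling term.** The proof in [11] takes $\mathbb EM(f_t)=\mathbb EM(f^\star)$, and hence $S_T=0$, to be a general property of posterior sampling. This is valid for a fresh sample. It can fail for a retained sample, because an uninformative sample is retained longer.

Under Assumptions 3.3 and 3.5 the identity holds for a different reason. A bounded centered Gaussian variable is zero, so $f^\star$ vanishes on $\mathcal D$ and the regret itself is zero. To avoid this degeneracy, one might require Assumption 3.5 only on the realized run, or replace Assumptions 3.3 and 3.5 by Assumption 3.7. Either change makes (1) false.

**Proposition 3.9.** *Let $1<\lambda\le2$. There are two instances satisfying Assumption 3.4 and Condition 3.2, with $d=R=1$, $r=B=2$, $\beta<1$ and $\gamma_T=\frac12\ln(1+T/\lambda)$, on which Algorithm 1 has Bayesian regret $\Omega(T)$.*

*(a) In the first, Assumption 3.3 holds, and the runs on which every $f_t$ has all the properties in Assumption 3.5 already contribute $\Omega(T)$.*

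*(b) In the second, Assumption 3.7 holds and $S_T=\Omega(T)$.*

**Restoring the bound.** Selecting among several samples removes the problem without adding updates.

**Corollary 3.10.** *In the setting of Theorem 3.8, take $B$ large enough that $\mathbb E(\|f^\star\|_\infty-B)_+\le B/(T+1)$. At each update, draw $T$ independent posterior samples and keep one with the largest value of $M$. Then there are at most $\Gamma$ updates, and*
$$\operatorname{BayesRGT}(T)\le\sqrt{(5\beta^2+8\ln T)\,\lambda T\Gamma}+4B\Gamma(1+\rho).$$

For $\gamma_T\ge1$ this is at most the order of (1), with $f^\star-\mu$ in place of $f^\star$. Appendix B proves the proposition and the corollary. Neither is used for Theorem 3.6.

## 4 Limitations

Theorem 3.6, as stated in [11], gives no information about a nonconstant landscape. Assumption 3.7 admits such landscapes but is still restrictive. A bound containing $\beta$ or $\beta_T$ is finite only for kernels of finite rank (Lemma A.2). The sampler in Corollary 3.10 needs no extra measurements, but it must compute the maxima of $T$ concave functions at each update.

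## 5 Conclusion

The analysis of tree search-based bandits reduces to a geometric series and a second moment in each phase. The delicate step is the reuse of a posterior sample. The original hypotheses make this step trivial, and optimistic selection handles it for nondegenerate priors.

## Appendix A. Proof of Theorems 3.6 and 3.8

The literal statement of Theorem 3.6 needs only Lemma A.1 and the final proof in Section A.5. The rest establishes (2) and makes no use of degeneracy.

### A.1 Preliminaries of GP

**Lemma A.1.** *There are at most $\Gamma$ updates.*

*Proof.* Adding a point never decreases $\det(I+\lambda^{-1}K)$, and $c^T\le e$. So if there are $J$ updates, then $2^{J-1}\le\Delta_T\le e^{1+2\gamma_T}$. This gives $J\le3(1+\gamma_T)$. ∎

If $\beta=\infty$, then (2) is trivial. We therefore assume $\beta<\infty$ while proving it.

**Lemma A.2.** *There are an integer $m\le\pi\beta^2/2$, a map $\psi:\mathbb R^d\to\mathbb R^m$ and a vector $\theta^\star\sim\mathcal N(0,I_m)$ such that $f^\star=\mu+\langle\theta^\star,\psi\rangle$ and $k(z,z')=\langle\psi(z),\psi(z')\rangle$.*

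*Proof.* For any points $w_1,\dots,w_m$ with invertible Gram matrix $G$, put
$$\psi(z)=G^{-1/2}\big(k(w_i,z)\big)_i,\qquad \theta^\star=G^{-1/2}\big((f^\star-\mu)(w_i)\big)_i\sim\mathcal N(0,I_m).$$
The coordinates of $\psi$ are orthonormal in the RKHS, and $\theta^\star$ lists their inner products with $f^\star-\mu$. By Bessel's inequality,
$$\beta\ge\mathbb E\|\theta^\star\|_2\ge\mathbb E\|\theta^\star\|_1/\sqrt m=\sqrt{2m/\pi}.$$
We may therefore take $m$ maximal, with $m=0$ if $k=0$. The coordinates of $\psi$ then span every $k(z,\cdot)$, so they form an orthonormal basis. Expanding $f^\star-\mu$ and $k(z,\cdot)$ in this basis gives the two identities. ∎

By Bayes' rule, the posterior of $\theta^\star$ before round $t$ is Gaussian with precision
$$A_t=I+\lambda^{-1}\sum_{s<t}\psi(z_s)\psi(z_s)^\top.$$
The identity $\det(I+XX^\top)=\det(I+X^\top X)$ gives $\Delta_t=c^{\,t-1}\det A_t$. Each draw has the conditional law of $f^\star$, so it is almost surely concave and continuous on $\mathcal D$.

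### A.2 Regret Decomposition

Since $\phi(\bar{\mathcal X})\subset\mathcal D$,
$$\operatorname{BayesRGT}(T)\le S_T+\mathbb E\sum_{t=1}^T\big(M(f_t)-f^\star(z_t)\big).$$

Fix a phase $\{a,\dots,b\}$ with model $g=\mu+\langle\theta,\psi\rangle$, and put
$$U=\|\theta-\theta^\star\|_{A_a},\qquad W=\max\{\|g\|_\infty,\|f^\star\|_\infty\}.$$
Bounding the last round by $2W$ gives
$$\sum_{t=a}^{b}\big(M(g)-f^\star(z_t)\big)\le2W+\sum_{t=a}^{b-1}\big(g(z_t)-f^\star(z_t)\big)+\sum_{t=a}^{b-1}\big(M(g)-g(z_t)\big).\tag{3}$$

### A.3 Regression Error

**Lemma A.3.** $\sum_{t=a}^{b-1}\big(g(z_t)-f^\star(z_t)\big)^2\le\lambda U^2$.

*Proof.* No update occurs in $(a,b]$, and $c\ge1$, so $\det A_b\le2\det A_a$. The eigenvalues of $A_a^{-1/2}A_bA_a^{-1/2}$ are at least $1$ and have product at most $2$. Each is therefore at most $2$, which means $A_b-A_a\preceq A_a$. The sum in the lemma equals $\lambda(\theta-\theta^\star)^\top(A_b-A_a)(\theta-\theta^\star)$, so the claim follows. ∎

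### A.4 Optimization Error

**Lemma A.4.** $\sum_{t=a}^{b-1}\big(M(g)-g(z_t)\big)\le2W(\rho-1)$.

*Proof.* Let $y$ maximize $g$ on $\mathcal D$, and put $\delta_t=M(g)-g(z_t)$. For $a\le t\le b$, the point $z_{t-1}+(y-z_{t-1})/\rho$ lies in $\mathcal D$, within distance $2R/\rho\le r$ of $z_{t-1}$. Condition 3.2 and concavity give
$$g(z_t)\ge(1-1/\rho)\,g(z_{t-1})+M(g)/\rho,$$
that is, $\delta_t\le(1-1/\rho)\delta_{t-1}$. Since $\delta_{a-1}\le2W$, the sum is at most $2W\sum_{i\ge1}(1-1/\rho)^i=2W(\rho-1)$. ∎

### A.5 Final Regret Bound

*Proof of Theorem 3.8.* For $j\le\Gamma$, let $U_j,W_j$ be the values of $U,W$ in phase $j$, or zero if that phase does not occur. Sum (3) over the phases and apply Cauchy–Schwarz to the at most $T$ regression terms. Lemmas A.3 and A.4 and Jensen's inequality give
$$\operatorname{BayesRGT}(T)\le S_T+\Big(\lambda T\sum_j\mathbb EU_j^2\Big)^{1/2}+2\rho\sum_j\mathbb EW_j.\tag{4}$$

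Whether phase $j$ starts at round $a$ is determined by the history before that round's draw. Given this history, $\theta$ and $\theta^\star$ are independent Gaussians with the same mean and covariance $A_a^{-1}$. Hence
$$\mathbb EU_j^2\le2m\le\pi\beta^2,\qquad \mathbb EW_j\le2\,\mathbb E\|f^\star\|_\infty\le2B.$$
Substituting into (4) gives (2). ∎

*Proof of Theorem 3.6.* Lemma A.1 bounds the number of updates. For $z\in\mathcal D$, the variable $f_1(z)\sim\mathcal N(0,k(z,z))$ is bounded by $B$, so $k(z,z)=0$. By continuity, $f_1$ vanishes on $\mathcal D$ almost surely. The same then holds for $f^\star$, which has the same law, and for every posterior draw.

Thus $S_T=0$. Since $\rho\le1+4R^2/r^2$, and $\Gamma\le6\gamma_T$ when $\gamma_T\ge1$, inequality (2) gives (1) in that range. More directly, $f^\star=0$ on $\mathcal D$ gives $\operatorname{BayesRGT}(T)=0$, so (1) holds for every value of $\gamma_T$. ∎

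## Appendix B. Omitted Proofs in Section 3.3

### B.1 Proof of Proposition 3.9

Take binary sequences of length two, with $x^{wt}=00$, $N=1$ and $\phi(x)=x_1-x_2$. Then $\mathcal D=[-1,1]$ and $\phi(\bar{\mathcal X})=\{-1,0,1\}$. With $\theta^\star\sim\mathcal N(0,1)$, define on $\mathcal D$
$$\text{(a)}\quad f^\star(z)=\theta^\star z^2,\qquad\qquad\text{(b)}\quad f^\star(z)=\theta^\star z-|z|,$$
and extend by the endpoint values outside $\mathcal D$.

In both cases $\beta=\sqrt{2/\pi}$ and $\gamma_T=\frac12\ln(1+T/\lambda)$. Prior (a) satisfies Assumption 3.3, and prior (b) satisfies Assumption 3.7 with $B=2$. Every draw has a maximizer in $\{-1,0,1\}$, and we let the search return one. Then Condition 3.2 holds with $r=2$, and every round has nonnegative regret.

Generate the draws from independent standard normal seeds. Let $E$ be the event that the first two seeds lie in $(-1,0)$. It is independent of $\theta^\star$ and has probability greater than $1/9$.

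A draw with coefficient in $(-1,0)$ is concave, $2$-Lipschitz and bounded by $2$ on $\mathcal D$, and its unique maximizer is $0$. As long as every query is $0$, the posterior equals the prior and $\Delta_t=c^{\,t-1}<4$, so at most two draws occur. By induction, on $E$ every query is $0$ and every $f_t$ has the properties in Assumption 3.5.

On $E$, each round costs at least $(f^\star(1))_+\ge(\theta^\star-1)_+$. So $E$ contributes at least $\frac T9\,\mathbb E(\theta^\star-1)_+=\Omega(T)$ to the regret. In case (b), inequality (2) then forces $S_T=\Omega(T)$. ∎

### B.2 Proof of Corollary 3.10

Assume $\beta<\infty$. Lemma A.1 and inequality (4) do not depend on how the concave model is chosen, so it suffices to bound the terms of (4).

Condition on the history at the start of phase $j$. The functions $g^0=f^\star$ and $g^i=\mu+\langle\theta^i,\psi\rangle$, for $1\le i\le T$, are independent and identically distributed. As before, all quantities are set to zero if the phase does not occur.

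*Search term.* Let $W'=\max_{0\le i\le T}\|g^i\|_\infty$. Then $W_j\le W'\le B+\sum_{i=0}^T(\|g^i\|_\infty-B)_+$. Averaging over the history gives $\mathbb EW_j\le\mathbb EW'\le2B$.

*Regression term.* Each $Q_i=\frac12\|\theta^i-\theta^\star\|_{A_a}^2$ is conditionally $\chi^2_m$, so $e^{Q_i/4}$ has conditional mean $2^{m/2}$. By Jensen's inequality,
$$\mathbb EU_j^2\le2\,\mathbb E\max_{1\le i\le T}Q_i\le8\ln\big(T2^{m/2}\big)\le8\ln T+5\beta^2.$$

*Sampling term.* For $0\le i\le T$, put $\xi_i=\big(M(g^i)-\max_{l\ne i}M(g^l)\big)_+$. At most one of these is nonzero, so their sum is at most $2W'$. By symmetry, $\mathbb E\xi_0\le4B/(T+1)$. Whatever its length, the phase contributes at most $T\xi_0$ to the sum defining $S_T$. Hence $S_T\le4B\Gamma$.

Substituting these three bounds into (4) completes the proof. ∎
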